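\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exmp}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bom}{\boldsymbol{\omega}}
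\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\mathrm{err}}

\title{On the Algorithmic Power of Spike Timing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple \emph{Spiking Neural Network} (SNN) solves the $\ell_1$ minimization problem through its firing rate [Chou-Chung-Lu, ITCS 2019]. That work asked whether the \emph{timing} of the spikes can solve such problems faster than their number. A firing rate cannot converge faster than $1/T$ in time $T$. We show that, with a clock of fixed resolution, timing gives at most a quadratic speedup, and that this speedup is attained in incoherent sparse recovery.

The lower bound holds for every matrix. On almost every input at which the network settles, no decoder of the clocked spikes has error $o(T^{-2})$. Conversely, if the matrix has coherence $\mu$ and the spiking strength is at most $1-(2k-1)\mu$, then for almost every $k$-sparse solution a fixed smooth filter on each neuron's own spikes has error $T^{-2}$, up to logarithms and an instance-dependent constant. The network itself is unchanged.

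With exact spike times the answer depends on the signs of the synapses. For almost every input that activates $k\ge2$ connected, weakly coupled neurons at comparable rates, the best sliding filters of length $T$ have error $T^{-2+o(1)}$ if even one synapse among them is inhibitory, and $T^{-2-1/(k-1)+o(1)}$ otherwise.
\end{abstract}

\section{Introduction}\label{sec:intro}
When a biological system is viewed as an algorithm, one has to decide what its output is. For spiking neural networks the usual choice is the firing rate. Barrett, Den\`eve, and Machens~\cite{BDM13} related the firing rates of integrate-and-fire networks to quadratic programs. Chou, Chung, and Lu~\cite{CCL19} then gave running time bounds, which scale with the accuracy $\epsilon$ as $1/\epsilon$ for non-negative least squares and as $1/\epsilon^2$ for $\ell_1$ minimization.

How far can these bounds be improved? For the firing rate there is an obvious limit. A spike at time $T$ moves the rate by order $1/T$, so the running time cannot scale better than $1/\epsilon$. But the rate ignores when the spikes occurred, and \cite[Section 1.4]{CCL19} asks whether this information makes optimization more efficient, and how it appears in the dual view of the network.

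We address both questions. Once spike times are read with a clock, the limit is $1/\sqrt\epsilon$. Under the classical incoherence condition, the same network reaches this limit up to logarithmic factors on almost every input. Below we recall the model, state the results, explain the technique, and compare with earlier work.

\subsection{Spiking Neural Networks}\label{sec:model}
We use the two-sided simple SNN of~\cite{CCL19}. Let $A\in\R^{m\times n}$ have unit columns and let $\bb$ lie in its range. The connectivity matrix is $C=A^\top A$, the input charging is $\bI=A^\top\bb$, and $\alpha>0$ is the spiking strength.

The potential $\bu(t)\in\R^n$ starts at $\mathbf 0$ and moves with velocity $\bI$ until $\|\bu\|_\infty=1$. Then an instantaneous \emph{avalanche} takes place, in \emph{rounds}. In a round, every neuron with $|\bu_i|\ge1$ fires a spike of sign $\bs_i=\mathrm{sgn}(\bu_i)$, the others have $\bs_i=0$, and $\bu$ is replaced by $\bu-\alpha C\bs$. Rounds continue until $\|\bu\|_\infty<1$. If $\bN(t)\in\Z^n$ is the signed spike count in $[0,t]$, then
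\begin{equation}\label{eq:model}
\bu(t)=t\,\bI-\alpha C\bN(t).
\end{equation}
The \emph{firing rate} is $\alpha\bN(t)/t$. The target is the minimizer $\bx^*$ of $\|\bx\|_1$ subject to $A\bx=\bb$.

Negating a column of $A$ only negates the spikes of that neuron, so we may normalize to $\bx^*\ge0$. After this normalization, the synapse between neurons $i\neq j$ is \emph{inhibitory} if $C_{ij}>0$ and \emph{excitatory} if $C_{ij}<0$.

\begin{exmp}\label{ex:two}
Take two neurons with $C_{12}=c$ and $\bI>0$, and suppose that both are about to fire. If $c>0$ and neuron 2 wins the race, the spike of neuron 1 is postponed by $\alpha c/\bI_1$, however close the race was. If $c<0$, the winner triggers the loser at once. So spike times jump with the state under inhibition, and vary continuously under excitation.
\end{exmp}

\subsection{Our Results}
We say that the SNN \emph{settles} at $\bx^*$ if $\alpha\bN(t)-t\bx^*$ stays bounded. This is the typical behavior in the regime of~\cite{CCL19}, where $A$ is in general position and $\alpha$ is small (Lemma~\ref{lem:settle}). ``Almost every $\bx^*$'' refers to Lebesgue measure on the vectors with a given support $\Gamma$, where the columns indexed by $\Gamma$ are linearly independent.

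\paragraph{Timing gives at most a quadratic speedup.}
The first result allows an arbitrary decoder, which knows $A$ and has unlimited computing power.

\begin{theorem}[informal]\label{thm:1}
Fix any $A$, any $\alpha>0$, and any clock resolution $\Delta>0$. A decoder sees the order of all spikes up to time $T$, and their times to resolution $\Delta$. For almost every $\bx^*$ at which the SNN settles, its error is not $o(T^{-2})$.
\end{theorem}

The formal statement, Theorem~\ref{thm:lower}, also gives the decoder the exact times of the avalanches started by all neurons of $\Gamma$ but one. Some restriction is needed: by~\eqref{eq:model}, the exact time at which a neuron reaches the threshold reveals its input.

\paragraph{A smooth filter attains the limit.}
Fix a smooth bump function $\varphi$ on $(0,1)$ with integral $1$. The firing rate gives every spike the weight $\alpha/T$. We give a spike at time $t$ the weight $\alpha\varphi(t/T)/T$ instead. Each neuron can do this alone, knowing neither $A$ nor $\bb$. Let $\mu=\max_{i\ne j}|C_{ij}|$ be the coherence of $A$.

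\begin{theorem}[informal]\label{thm:2}
Suppose $0<\alpha\le1-(2k-1)\mu$. For almost every $k$-sparse $\bx^*$, the smoothly weighted spike count has error $O(T^{-2}(\log T)^{k(k+1)/2+2})$, with exact or with clocked spike times. The hidden constant depends on the instance.
\end{theorem}

See Theorem~\ref{thm:upper}. The condition $(2k-1)\mu<1$ is the standard one under which every $k$-sparse vector is the unique $\ell_1$ minimizer~\cite{DE03,GN03}. So in this setting time $\epsilon^{-1/2-o(1)}$, and proportionally many spikes, suffice for accuracy $\epsilon$.

\paragraph{Without a clock, inhibition sets the limit.}
Suppose now that each neuron decodes its own exact spike times. In the setting of Theorem~\ref{thm:2} with no excitation among the active neurons, no decoder beats $T^{-2}$ at an active neuron that another one inhibits (Corollary~\ref{cor:own}). For \emph{sliding filters}, which must be accurate at all late positions of the window, we obtain a dichotomy.

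\begin{theorem}[informal]\label{thm:3}
In the setting of Theorem~\ref{thm:2}, let $k\ge2$ and $(k-1)\mu\le1/50$. Suppose that the synapses among the $k$ active neurons form a connected graph, and that the non-zero entries of $\bx^*$ are within a factor $2$ in magnitude. For almost every such $\bx^*$, the best continuous sliding filters of length $T$ have error, in the worst coordinate,
\[
T^{-2+o(1)}\ \text{ if one of these synapses is inhibitory,}\qquad T^{-2-\frac1{k-1}+o(1)}\ \text{ otherwise.}
\]
\end{theorem}

This combines Theorems~\ref{thm:upper}, \ref{thm:exc}, and~\ref{thm:inh}. The lower bounds allow the filter to be tuned to the input, while any fixed bump attains both exponents. Theorem~\ref{thm:exc} also covers strongly coupled excitatory networks.

\subsection{A Torus View of the Spike Times}
The dual SNN of~\cite{CCL19} is $\bv(t)=t\bb-\alpha A\bN(t)$. If only $k$ neurons fire, its jumps lie in a lattice of rank $k$. Modulo this lattice the spikes disappear, and $\bv(t)$ is a straight line on a torus. We call its position the \emph{phase}.

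We show that incoherent and excitatory networks forget their past: eventually the state is the unique point with the current phase in a fixed polyhedral \emph{tile}. The error of a smooth filter is then $T^{-2}$ times a smoothed discrepancy of the line with respect to that tile.

The main difficulty is that the tile depends on the input, and so on the direction of the line. A race as in Example~\ref{ex:two} creates a facet exactly parallel to the line, so discrepancy bounds for a fixed set and a generic direction do not apply. We handle this by measuring each potential in units of time. In these coordinates every facet normal is $\be_j$ or $\be_j-\be_l$, whatever the input, and one Fourier majorant serves all the tiles. In an excitatory network only the normals $\be_j$ occur. The error is then governed by the corners of the tile, which the line approaches to distance about $T^{-1/(k-1)}$.

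\subsection{Related Work}

\paragraph{Optimization with SNN}
Hu, Genkin, and Chklovskii~\cite{HGC12} studied these dynamics with $\alpha=1$ and bounded the residual of the firing rate by $O(1/T)$. Tang, Lin, and Davies~\cite{TLD17} analyzed a spiking network for the non-negative Lasso, and also discussed other readouts. Mancoo, Keemink, and Machens~\cite{MKM20} developed the geometric picture further. We are not aware of an earlier proof of a rate faster than $1/T$ for the simple SNN with interacting neurons, or of a lower bound for its decoders.

\paragraph{Sigma-delta modulation}
One neuron read with a clock is a first-order $\Sigma\Delta$ modulator with constant input, so the case $k=1$ of Theorems~\ref{thm:1} and~\ref{thm:2} is essentially known. The modulator has $O(T^2)$ codewords~\cite{HIZ92}, and filtering gives error $T^{-2}$ up to logarithms for almost every input~\cite{Gun00}. The mean square error over inputs is of order $T^{-3}$~\cite{GLV01}, so typical and mean square rates differ. Counting codewords, and reducing the filter error to a discrepancy on an invariant tile~\cite{GT04}, are ideas from this literature. What we add is the treatment of interacting neurons, including the case where there is no clock at all.

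\paragraph{Piecewise translations}
Torus factors and invariant tiles were studied for error diffusion by Adler et al.~\cite{ANST10}, and for more general piecewise translations by Volk~\cite{Vol17}, who leaves open whether the attractor is always a single tile. Our use of uniform recurrence in Lemma~\ref{lem:tile} is similar to his. For excitatory networks we use the least action principle, familiar from sandpiles~\cite{FLP10}.

\paragraph{Weighted ergodic averages}
Smooth weights give superpolynomial convergence for smooth observables of a Diophantine rotation~\cite{DY18}; see also~\cite{TL26}. Our observables are discontinuous. The polylogarithmic bound in Lemma~\ref{lem:avg} is closer in spirit to Beck's theorem on Kronecker sequences and boxes~\cite{Bec94}.

\subsection{Future Works and Perspectives}
First, does a smooth filter achieve $T^{-2+o(1)}$ for every nice matrix in the sense of~\cite{CCL19}? Our lower bound needs no incoherence, but our upper bounds need incoherence or excitation. Lemma~\ref{lem:tile} isolates a sufficient condition.

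Second, our results determine exponents for a fixed instance as $T\to\infty$. We do not bound the constants polynomially in $k$. What is the best exponent under that requirement?

\section{Preliminaries}

\subsection{Notations}
Inequalities between vectors are entrywise, $\one$ is the all-ones vector, $\be_j$ is a standard basis vector, and $|\cdot|$ is the Euclidean norm. For $\Gamma\subseteq[n]$, $\R^\Gamma$ is the space of vectors supported on $\Gamma$, $A_\Gamma$ is the corresponding column submatrix, and $C_\Gamma=A_\Gamma^\top A_\Gamma$. We write $\widehat g(\xi)=\int g(\by)e^{-2\pi\mathrm i\,\xi\cdot\by}d\by$. Unless stated otherwise, constants in $O(\cdot)$ and $\lesssim$ may depend on the instance and on fixed parameters, but not on the length or position of a time window.

We use Kronecker's theorem: if the entries of $\bom\in\R^k$ are linearly independent over $\mathbb Q$, then every half-line parallel to $\bom$ is dense in $\R^k/\Z^k$. We call such $\bom$ \emph{irrational}.

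\subsection{Settling}
\begin{definition}[settling]
The SNN with $\bb=A\bx^*$ \emph{settles at} $\bx^*$ if it fires finitely many spikes in every bounded time interval and $\sup\|\alpha\bN-t\bx^*\|_\infty<\infty$. The supremum is over all times $t$, and includes the counts $\bN$ between the rounds of an avalanche.
\end{definition}

Let $\mathcal P=\{\bv:\|A^\top\bv\|_\infty\le1\}$ be the dual polytope, whose \emph{walls} are the hyperplanes $\pm A_i^\top\bv=1$. The next lemma only serves to relate settling to the regime of~\cite{CCL19}. It is proved in Appendix~\ref{sec:missing}.

\begin{lemma}[settling is typical]\label{lem:settle}
Suppose $A$ has rank $m$ and no point of $\mathcal P$ lies on more than $m$ walls. Let $\mathcal U$ be the open set, of full measure, of those $\bb$ for which $\bb^\top\bv$ has a unique maximizer on $\mathcal P$. For every compact $\mathcal U'\subset\mathcal U$ there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $\bb\in\mathcal U'$, the SNN settles at the unique $\ell_1$ minimizer. Its support indexes linearly independent columns.
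\end{lemma}

\subsection{Filters}
For $\Delta>0$ let $\lceil t\rceil_\Delta$ be $t$ rounded up to a multiple of $\Delta$, and let $\lceil t\rceil_0=t$.

\begin{definition}[filter]
A \emph{filter of length $T$} is a continuous function $h:\R\to\R$ that vanishes outside $[0,T]$. Its output on the window $[s,s+T]$, at resolution $\Delta\ge0$, is
\[
\bx^h(s)=\alpha\int h(\lceil t\rceil_\Delta-s)\,d\bN(t).
\]
Its \emph{sliding error} at neuron $i$ is $\err_i(h)=\limsup_{s\to\infty}|\bx^h_i(s)-\bx_i^*|$.
\end{definition}

Throughout, $\varphi$ is a fixed $C^\infty$ function with compact support in $(0,1)$ and integral $1$, and $h_T(t)=\varphi(t/T)/T$. The readout of Theorem~\ref{thm:2} is $\bx^{h_T}(0)$.

\section{A lower bound for every decoder}\label{sec:lower}
Fix $A$, $\alpha>0$, $\Delta>0$, a set $\Gamma$ indexing linearly independent columns, and $j\in\Gamma$.

\begin{definition}[record]
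The \emph{record} up to time $T$ lists the avalanches in $[0,T]$ in order, with the vector $\bs$ of every round. It contains the exact time $t$ of each avalanche whose first round includes a neuron of $\Gamma\setminus\{j\}$, and the rounded time $\lceil t\rceil_\Delta$ of every other avalanche.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $i\in\Gamma$ satisfy $(C_\Gamma^{-1})_{ij}\ne0$, for example $i=j$. For each integer $T\geq1$ let $D_T$ be a real Borel function of the record up to time $T$, and let $\epsilon_T=|D_T-\bx_i^*|$.
\begin{enumerate}[label=(\arabic*)]
\item For almost every $\bx^*\in\R^\Gamma$ at which the SNN settles, $\limsup_{T}T^2\epsilon_T>0$.
\item If $\bx^*$ is random with a density on $\R^\Gamma$ and $\delta_T=o(T^{-2})$, then the probability that the SNN settles at $\bx^*$ and $\epsilon_T\le\delta_T$ tends to $0$.
\end{enumerate}
\end{theorem}

The same conclusions hold for the residual $|A\hat\bx-\bb|$ of a decoder with output $\hat\bx\in\R^n$: take $D_T=(C_\Gamma^{-1}A_\Gamma^\top A\hat\bx)_j$. So they apply to $\epsilon$-approximate solutions in the sense of~\cite{CCL19}.

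The idea is to move $\bx^*$ in the direction $\bd=C_\Gamma^{-1}\be_j\in\R^\Gamma$, which leaves $\bI_l$ unchanged for all $l\in\Gamma\setminus\{j\}$. For an integer $M\geq1$, let $E_M$ be the set of $\bx^*\in\R^\Gamma$ with $1/M\le\|\bx^*\|_\infty\le M$ at which the SNN settles with supremum at most $M$.

\begin{lemma}[few records on a line]\label{lem:count}
The points of $E_M$ on any line parallel to $\bd$ produce $O(T^2)$ different records up to time $T$. The constant depends only on $A,\Gamma,j,\alpha,\Delta,M$.
\end{lemma}
\begin{proof}
Write the line as $\bx(s)=\bx(0)+s\bd$ and put $\bI(s)=C\bx(s)$. Cover $\{s:\bx(s)\in E_M\}$ by $O(T)$ intervals of length $1/T$. Fix one of them, containing a parameter $s_0$ with $\bx(s_0)\in E_M$. We show that it contributes $O(T)$ records.

Let $s$ lie in this interval with $\bx(s)\in E_M$. If the run has count $\bz$ at some stage at a time $t\le T$, then
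\[
\|\alpha\bz-t\bx(s_0)\|_\infty\le M+\|\bd\|_\infty .
\]
Let $J_\bz$ be the interval of $t\in[0,T]$ that satisfy this inequality. It has length $O(1)$, and it is non-empty for only $O(T)$ vectors $\bz\in\Z^n$. Each $J_\bz$ meets $J_{\bz'}$ for only $O(1)$ vectors $\bz'$.

With count $\bz$, neuron $l$ has potential $\sigma\in\{\pm1\}$ at time
\[
\tau^\sigma_{l,\bz}(s)=\frac{\sigma+\alpha(C\bz)_l}{\bI_l(s)} .
\]
We omit the neurons with $\bI_l\equiv0$ on the line, since their potentials depend only on $\bz$. Consider the equations
\begin{itemize}
\item $\bI_l(s)=0$,
\item $\tau^\sigma_{l,\bz}(s)=\tau^{\sigma'}_{l',\bz'}(s)$, where $J_\bz\cap J_{\bz'}\ne\emptyset$,
\item $\tau^\sigma_{l,\bz}(s)=g$, where $J_\bz\neq\emptyset$ and $g\in(\Delta\Z\cap J_\bz)\cup\{T\}$.
\end{itemize}
There are $O(T)$ of them. After clearing denominators each is linear in $s$, so it is an identity or has at most one root. These roots cut our interval into $O(T)$ points and subintervals, and on each piece all the corresponding comparisons have a constant outcome.

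Two parameters in the same piece, both giving points of $E_M$, have the same record. Indeed, suppose the two runs agree so far and have count $\bz$. The next avalanche occurs at time $\min_l\tau_{l,\bz}^{\mathrm{sgn}\,\bI_l}(s)$. The comparisons determine whether this is at most $T$, and if so they determine its rounded value and the first round. They also determine each later round, because the position of neuron $l'$ relative to the threshold $\sigma'$ at an intermediate count $\bz'$ is given by the sign of $\bI_{l'}$ and the comparison with $\tau^{\sigma'}_{l',\bz'}$. Finally, an exact time is recorded only when it equals $\tau^\sigma_{l,\bz}$ with $l\in\Gamma\setminus\{j\}$, and this does not depend on $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On a line parallel to $\bd$, the parameters with a given record and with $\epsilon_T\le\delta$ lie in an interval of length $2\delta/|\bd_i|$. By Lemma~\ref{lem:count} and Fubini's theorem,
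\begin{equation}\label{eq:vol}
\mathrm{vol}\{\bx^*\in E_M:\epsilon_T\le\delta\}\le K_M\,\delta\,T^2
\end{equation}
for a constant $K_M$. Take $\delta=\eta/T^2$. By Fatou's lemma, the points of $E_M$ where $T^2\epsilon_T\to0$ have volume at most $K_M\eta$, for every $\eta>0$. The sets $E_M$ increase to the set of all non-zero settling points, so (1) follows. For (2), the probability of settling outside $E_M$ tends to $0$ as $M\to\infty$, and for fixed $M$ we apply~\eqref{eq:vol} and absolute continuity.
\end{proof}

\section{A smooth filter for $\ell_1$ minimization}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $A$ have unit columns and coherence $\mu$, let $|\Gamma|=k\geq1$, and let $0<\alpha\le1-(2k-1)\mu$. Fix $\Delta\ge0$. For almost every $\bx^*\in\R^\Gamma$, the SNN with $\bb=A\bx^*$ settles at $\bx^*$ and, as $T\to\infty$,
\[
\sup_{s\ge0}|\bx^{h_T}(s)-\bx^*|=O\!\left(T^{-2}(\log T)^{k(k+1)/2+2}\right).
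\]
\end{theorem}

\subsection{Overview of the proof for Theorem~\ref{thm:upper}}
We first show that only the neurons of $\Gamma$ fire (Lemma~\ref{lem:right}), and that the state is eventually confined to a box whose sides are shorter than two spikes (Lemma~\ref{lem:box}). Some phases then have only one possible state. These phases recur, which yields the tile (Lemma~\ref{lem:tile}). Finally we bound the filter error by a Fourier sum (Lemma~\ref{lem:fourier}), and bound this sum by averaging over the input (Lemma~\ref{lem:avg}).

We treat each orthant of $\R^\Gamma$ separately, so assume $\bx_i^*>0$ for $i\in\Gamma$. Put $\rho=(k-1)\mu<1/2$ and $G=C_\Gamma-\mathrm{Id}$. The absolute row sums of $G$ are at most $\rho$, so $C_\Gamma$ is invertible.

\subsection{The dynamics on the support}
The first lemma is a spiking version of the usual coherence argument for support recovery~\cite{Tro04}.

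\begin{lemma}[no wrong spikes]\label{lem:right}
Every spike is positive and is fired by a neuron of $\Gamma$. The SNN settles at $\bx^*$.
\end{lemma}
\begin{proof}
Let $Q=(1+\alpha\rho)/(1-\rho)$. We have $\alpha\le1-\rho-k\mu\le1-2\rho$. Hence $k\mu\rho\alpha<1-\rho-k\mu$ and $\alpha(1-\rho+\rho^2)\le1-2\rho$, that is,
\[
k\mu Q<1\qquad\text{and}\qquad\rho Q\le1-\alpha .
\]
Let $\bq=t\bx^*-\alpha\bN$, so that $\bu=C\bq$. We maintain the following invariant: all spikes so far were positive and in $\Gamma$, $\bq\ge0$, and $\bu_i\le1+\alpha\rho$ for $i\in\Gamma$.

Under the invariant, the largest entry of $\bq$ satisfies $\bq_i=\bu_i-(G\bq)_i\le1+\alpha\rho+\rho\bq_i$, so $\|\bq\|_\infty\le Q$. Then $\bu_i\ge-\rho Q>-1$ for $i\in\Gamma$, and $|\bu_l|\le k\mu Q<1$ for $l\notin\Gamma$. So the next round has no wrong spike.

Charging preserves the invariant. In a round, a firing neuron has $\bq_i\ge1-\rho Q\ge\alpha$, so $\bq_i$ stays non-negative. Its new potential is at most $1+2\alpha\rho-\alpha<1$. Any other neuron of $\Gamma$ starts below $1$ and gains at most $\alpha\rho$. So the invariant persists. Finally, $0\le\bq\le Q\one$ bounds the number of spikes up to any time and gives settling.
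\end{proof}

From now on we drop the neurons outside $\Gamma$, identify $\Gamma$ with $[k]$, and write $C$ for $C_\Gamma$. Define
\begin{equation}\label{eq:reduced}
\bom=\bx^*/\alpha,\qquad\ba=C\bom,\qquad\bth(t)=t\bom-C^{-1}\one/\alpha,\qquad\by(t)=\bth(t)-\bN(t).
\end{equation}
Then $\bu=\one+\alpha C\by$. So the \emph{state} $\by$ follows the \emph{reduced dynamics}: it moves with velocity $\bom$, neuron $i$ fires when $(C\by)_i\ge0$, and this subtracts $\be_i$. The \emph{phase} is $\bth(t)$ modulo $\Z^k$.

\begin{lemma}[a small box]\label{lem:box}
Let $\overline y_i$ and $\underline y_i$ be the upper and lower limits of $\by_i$ as $t\to\infty$, including the states inside avalanches. Then
\[
\overline y_i-\underline y_i\le\frac1{1-\rho}<2,\qquad\overline y_i\le\frac\rho{1-\rho},\qquad\underline y_i\ge-1-\frac\rho{1-\rho}.
\]
\end{lemma}
\begin{proof}
The limits are finite by Lemma~\ref{lem:right}. The coordinate $\by_i$ increases only during charging, when $\by_i\le-(G\by)_i$. It decreases only at a spike of neuron $i$, by $1$, from a value at least $-(G\by)_i$. Such spikes occur at arbitrarily late times because $\bom_i>0$. Therefore
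\[
\overline y_i\le\limsup\,(-G\by)_i,\qquad\underline y_i\ge\liminf\,(-G\by)_i-1 .
\]
Subtracting gives $\overline y_i-\underline y_i\le1+\rho\max_l(\overline y_l-\underline y_l)$, which implies the first bound. Next, $Y=\limsup\|\by\|_\infty$ satisfies $Y\le1+\rho Y$. The other two bounds follow from $\overline y_i\le\rho Y$ and $\underline y_i\ge-1-\rho Y$.
\end{proof}

\subsection{The state is a function of the phase}
Assume that no entry of $\ba$ is zero, and put
\[
L=\mathrm{diag}(\ba)^{-1}C,\qquad\bw=L\by .
\]
Since $L\bom=\one$, every coordinate of $\bw$ advances at unit speed.

\begin{definition}[cell]
Given non-zero vectors $\bl_1,\dots,\bl_\kappa\in\R^k$, a \emph{cell} is a set $\{\by:\bl_e\cdot\by\in J_e\text{ for all }e\in[\kappa]\}$, where the $J_e$ are intervals of any type. The \emph{timing forms} are the $\kappa=k(k+1)/2$ vectors that represent $\by\mapsto\bw_j$ and $\by\mapsto\bw_j-\bw_l$ for $j<l$.
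\end{definition}

Finite unions of cells are closed under translations and Boolean operations, and each is a finite disjoint union of cells. We call a bounded finite union of cells $\cK$ a \emph{tile for the run} if
\begin{equation}\label{eq:tile}
\cK\cap(\bth(t)+\Z^k)=\{\by(t)\}\qquad\text{for all large }t .
\end{equation}

\begin{lemma}[existence of a tile]\label{lem:tile}
Suppose $\bom$ is irrational, no entry of $\ba$ is zero, and $\by(t)$ eventually stays in a box $B$ whose sides are shorter than $2$. Then the run has a tile whose cells are defined by the timing forms.
\end{lemma}
\begin{proof}
Let $\Phi_s$ be the time-$s$ map of the reduced dynamics. A \emph{pattern} is a finite list of avalanches with their rounds. We first show that the starting states $\by$, with $C\by<0$, that produce a given pattern in $[0,s]$ form a cell.

Put $\bw=L\by$. At time $t$ and count $\bz$, the quantity that decides whether neuron $l$ fires is
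\begin{equation}\label{eq:decide}
\ba_l(\bw_l+t)-(C\bz)_l .
\end{equation}
Let $j_r$ be a neuron in the first round of the $r$th avalanche, and let $\bz_r$ be the count before it. This avalanche must occur at time $t_r=(C\bz_r)_{j_r}/\ba_{j_r}-\bw_{j_r}$. The pattern occurs if and only if $0<t_1<t_2<\dots\le s$ and the quantities~\eqref{eq:decide} are
\begin{itemize}
\item negative at time $0$, after each avalanche, and at time $s$ with the final count,
\item non-positive at the start of each avalanche, and
\item non-negative before each round for exactly the prescribed neurons.
\end{itemize}
No condition is needed between avalanches, since~\eqref{eq:decide} is affine in $t$. After substituting for $t_r$, each condition is constant or confines one timing form to an interval. So these states form a cell, and $\Phi_s$ is a translation on it.

Let $U$ be an open cell around the center of $B$, so small that it has diameter less than $1$ and $(U+\bz)\cap B=\emptyset$ for all non-zero $\bz\in\Z^k$. By Kronecker's theorem and compactness, finitely many sets $U+s_p\bom$, with $s_p\ge0$, cover the torus. Put
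\[
U_p=U\setminus\bigcup_{p'<p}\bigl(U+(s_{p'}-s_p)\bom+\Z^k\bigr).
\]
Only finitely many of these translates meet $U$, so $U_p$ is a finite union of cells. The sets $U_p+s_p\bom$ project injectively to the torus and partition it.

Let $V_p$ consist of the states in $U_p$, with $C\by<0$, from which at most $\sum_l(s_p\bom_l+2)$ spikes are fired in time $s_p$. Only finitely many patterns are allowed, so $\cK=\bigcup_p\Phi_{s_p}(V_p)$ is a bounded finite union of cells. Since $\Phi_s(\by)\equiv\by+s\bom$ modulo $\Z^k$, the set $\cK$ has at most one point of each phase.

For large $t$, choose $p$ with $\bth(t)\in U_p+s_p\bom+\Z^k$. Then $\by(t-s_p)\in B\cap(U_p+\Z^k)\subseteq U_p$. As $\by(t)$ also lies in $B$, the bound on the number of spikes holds, so $\by(t-s_p)\in V_p$. Thus $\by(t)\in\cK$.
\end{proof}

\subsection{The error of a smooth filter}
Let $F_0=\{0\}$, and let $F_\Delta=\Delta^{-1}\Z$ for $\Delta>0$. For $R\ge2$ and $\bp\in\Z^k$ define
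\[
m_R(\sigma)=\frac1{(1+|\sigma|)(1+|\sigma|/R)},\qquad
W_R(\bp)=\int_{\R^\kappa}\Bigl(1+\Bigl|\bp-\sum_e\sigma_e\bl_e\Bigr|\Bigr)^{-k-1}\prod_em_R(\sigma_e)\,d\sigma .
\]
We have $\int m_R=O(\log R)$. Summing under the integral gives
\begin{equation}\label{eq:mass}
\sum_{\bp\in\Z^k}W_R(\bp)\lesssim(\log R)^\kappa,
\end{equation}
with a constant that depends only on $k$ and $\kappa$. For $\beta\ge2$ let
\[
Z_\beta(R,T)=T\sum_{\bp\ne\mathbf0}W_R(\bp)\sum_{f\in F_\Delta}\bigl(1+T|\bp\cdot\bom-f|\bigr)^{-\beta}.
\]

\begin{lemma}[Fourier bound]\label{lem:fourier}
Suppose the run has a tile whose cells are defined by $\bl_1,\dots,\bl_\kappa$, and fix $\beta\ge2$. For all large $T$, uniformly in $R\ge2$,
\[
\sup_{s\ge0}|\bx^{h_T}(s)-\bx^*|\lesssim T^{-2}\bigl(T/R+T^{1-\beta}+Z_\beta(R,T)\bigr).
\]
\end{lemma}
\begin{proof}
Let $\lambda$ be Lebesgue measure if $\Delta=0$, and $\Delta$ times counting measure on $\Delta\Z$ otherwise. For smooth compactly supported $\psi$, Poisson summation gives
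\begin{equation}\label{eq:poisson}
\int\psi\Bigl(\frac{t-s}T\Bigr)e^{2\pi\mathrm i\nu t}\,d\lambda(t)=T\sum_{f\in F_\Delta}e^{2\pi\mathrm i(\nu-f)s}\,\widehat\psi\bigl(T(f-\nu)\bigr).
\end{equation}
Substitute $\bN=\bth-\by$ in the filter, and integrate or sum by parts. Using~\eqref{eq:poisson} for $\varphi$ with $\nu=0$, we get
\[
\bx^{h_T}(s)-\bx^*=\frac\alpha{T^2}\int\psi_T\Bigl(\frac{t-s}T\Bigr)\by(t)\,d\lambda(t)+O(T^{-1-\beta}).
\]
Here $\psi_T=\varphi'$ if $\Delta=0$, and $\psi_T(x)=\frac T\Delta\bigl(\varphi(x+\frac\Delta T)-\varphi(x)\bigr)$ otherwise. In both cases $\int\psi_T=0$. For large $T$ the functions $\psi_T$ are supported in a fixed compact subset of $(0,1)$, and each of their derivatives is bounded uniformly in $T$. By adding and subtracting a fixed bump, write $\psi_T$ as a difference of two non-negative functions that have these two properties and equal integrals.

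For large $T$, \eqref{eq:tile} holds at all relevant times. So $\by_i(t)=\sum_P\sum_{\bz}(g1_P)(\bth(t)+\bz)$, where $P$ runs over the disjoint cells of $\cK$, and $g\in C_c^\infty(\R^k)$ agrees with the $i$th coordinate on $\cK$. We also write $g$ as a difference of non-negative functions in $C_c^\infty(\R^k)$. It now suffices to prove, for non-negative $\psi$ and $g$ as above and a bounded cell $P$, that
\begin{equation}\label{eq:equi}
\int\psi\Bigl(\frac{t-s}T\Bigr)\sum_\bz(g1_P)(\bth(t)+\bz)\,d\lambda(t)=T\int\psi\int_Pg+O\bigl(T/R+T^{1-\beta}+Z_\beta(R,T)\bigr),
\end{equation}
because the main terms then cancel.

We may take the intervals $J_e$ of $P$ to be bounded. Put
\[
\chi_e^-(x)=\min\{1,R\,\mathrm{dist}(x,\R\setminus J_e)\},\qquad\chi_e^+(x)=\max\{0,1-R\,\mathrm{dist}(x,J_e)\}.
\]
Each has integral $O(1)$ and total variation at most $2$, and its derivative has total variation at most $4R$. Hence $|\widehat{\chi_e^\pm}(\sigma)|\lesssim\min\{1,|\sigma|^{-1},R\sigma^{-2}\}\lesssim m_R(\sigma)$.

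Let $g^\pm(\by)=g(\by)\prod_e\chi_e^\pm(\bl_e\cdot\by)$. Then $g^-\le g1_P\le g^+$ and $\int g^\pm=\int_Pg+O(1/R)$. By Fourier inversion for each $\chi_e^\pm$,
\[
|\widehat{g^\pm}(\bp)|=\Bigl|\int\widehat g\Bigl(\bp-\sum_e\sigma_e\bl_e\Bigr)\prod_e\widehat{\chi_e^\pm}(\sigma_e)\,d\sigma\Bigr|\lesssim W_R(\bp).
\]
By~\eqref{eq:mass}, the continuous function $\sum_\bz g^\pm(\bth+\bz)$ equals its absolutely convergent Fourier series $\sum_\bp\widehat{g^\pm}(\bp)e^{2\pi\mathrm i\,\bp\cdot\bth}$. Replace $g1_P$ by $g^\pm$ on the left of~\eqref{eq:equi}, and apply~\eqref{eq:poisson} with $\nu=\bp\cdot\bom$ and $|\widehat\psi(x)|\lesssim(1+|x|)^{-\beta}$. The term $\bp=\mathbf0$ gives $T\int\psi\int g^\pm+O(T^{1-\beta})$, and the other terms give $O(Z_\beta(R,T))$. Since $\psi\ge0$, these two estimates bound the left side of~\eqref{eq:equi} from above and below.
\end{proof}

\subsection{The convergence of the smooth filter}
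For the timing forms, $W_R$ depends on $\ba$. The next proof uses the fact that it varies slowly compared with the resonance factor in $Z_2$.

\begin{lemma}[averaging over the input]\label{lem:avg}
Take the timing forms, and let $\bom=C^{-1}\ba$. For almost every $\ba\in\R^k$ we have $Z_2(R,R)=O((\log R)^{\kappa+2})$ as $R$ runs over the powers of two.
\end{lemma}
\begin{proof}
Let $\mathcal Q$ be a closed cube in $(\R\setminus\{0\})^k$. All constants in this proof are uniform in $\ba\in\mathcal Q$, $\bp$, and $R$. Fix $\bp\ne\mathbf0$, and put $\eta=C^{-1}\bp$ and $\xi=\mathrm{diag}(\ba)\eta$. Then $\bp\cdot\bom=\eta\cdot\ba$ and $\bp=L^\top\xi$. Also $\bl_e=L^\top\bc_e$, where $\bc_e$ runs over the fixed vectors $\be_j$ and $\be_j-\be_l$. Since $L$ and $L^{-1}$ are bounded on $\mathcal Q$, $W_R(\bp)$ is within a constant factor of
\[
V(\xi)=\int\Bigl(1+\Bigl|\xi-\sum_e\sigma_e\bc_e\Bigr|\Bigr)^{-k-1}\prod_em_R(\sigma_e)\,d\sigma .
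\]
The function $V$ does not involve $\ba$, and $V(\xi')\le2^{k+1}V(\xi)$ whenever $|\xi'-\xi|\le1$.

Choose $j$ with $|\eta_j|$ maximal, so that $|\eta_j|\gtrsim1$. Fix the other coordinates of $\ba$, and divide the range of $\ba_j$ into the least number of equal intervals of length at most $1/|\eta_j|$. Each such interval $E$ has $|E|\gtrsim1/|\eta_j|$. As $\ba_j$ crosses $E$, both $\xi$ and $\eta\cdot\ba$ move by at most $1$. So $W_R(\bp)$ changes by at most a constant factor on $E$, and
\[
\int_ER\sum_{f\in F_\Delta}(1+R|\eta\cdot\ba-f|)^{-2}\,d\ba_j\lesssim\frac1{|\eta_j|}\lesssim|E| .
\]
Hence the term of $Z_2(R,R)$ indexed by $\bp$ has integral $O(\int_EW_R(\bp)\,d\ba_j)$ over $E$. Sum over $E$, integrate over the other coordinates, and sum over $\bp$. By~\eqref{eq:mass},
\[
\int_{\mathcal Q}Z_2(R,R)\,d\ba\lesssim\int_{\mathcal Q}\sum_\bp W_R(\bp)\,d\ba\lesssim(\log R)^\kappa .
\]
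Thus $\sum_{r\ge1}r^{-\kappa-2}Z_2(2^r,2^r)$ is integrable on $\mathcal Q$, and so finite almost everywhere. Countably many such cubes cover $(\R\setminus\{0\})^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The map $\bx^*\mapsto\ba$ is an invertible linear map. So for almost every $\bx^*$ in our orthant, $\bom$ is irrational, no entry of $\ba$ is zero, and Lemma~\ref{lem:avg} applies. Lemmas~\ref{lem:right}--\ref{lem:tile} give settling and a tile. Apply Lemma~\ref{lem:fourier} with $\beta=2$ and the power of two $R$ that satisfies $R\le T<2R$, and note that $Z_2(R,T)\le2Z_2(R,R)$.
\end{proof}

\section{Exact spike times: inhibition versus excitation}\label{sec:exact}
In this section all filters have $\Delta=0$. We begin with a consequence of Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:own}
In the setting of Theorem~\ref{thm:upper}, suppose that $C_\Gamma\ge0$ entrywise and that row $i$ of $C_\Gamma$ has a non-zero off-diagonal entry. Then, on the positive orthant of $\R^\Gamma$, the conclusions of Theorem~\ref{thm:lower} hold for all Borel functions $D_T$ of the exact spike times of neuron $i$ in $[0,T]$.
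\end{corollary}
\begin{proof}
Row $i$ of $C_\Gamma^{-1}$ also has a non-zero off-diagonal entry, say in column $j$. By Lemma~\ref{lem:right}, all spikes are positive and in $\Gamma$. They cannot raise a potential in $\Gamma$, so every avalanche has one round. Hence the record for $j$, at any resolution, contains all spike times of neuron $i$ exactly.
\end{proof}

The two theorems of this section concern sliding filters.

\begin{theorem}\label{thm:exc}
Let $k=|\Gamma|\ge2$, and let $C_\Gamma$ be positive definite with non-positive off-diagonal entries. Assume either the hypotheses of Theorem~\ref{thm:upper}, or that $\Gamma=[n]$ and $\alpha\le1$. For almost every $\bx^*\in\R^\Gamma$ with $C_\Gamma\bx^*>0$, and every $\epsilon>0$, the following hold for large $T$.
\begin{enumerate}[label=(\arabic*)]
\item $\sup_{s\ge0}|\bx^{h_T}(s)-\bx^*|\lesssim T^{-2-\frac1{k-1}+\epsilon}$.
\item If the synapses in $\Gamma$ form a connected graph and $C_\Gamma\one>0$, then $\inf_h\err_i(h)\gtrsim T^{-2-\frac1{k-1}-\epsilon}$ for each $i\in\Gamma$, where $h$ runs over all filters of length $T$.
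\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:inh}
In the setting of Theorem~\ref{thm:upper}, let $(k-1)\mu\le1/50$, and let $C_{ij}>0$ for some distinct $i,j\in\Gamma$. For almost every $\bx^*\in\R^\Gamma$ whose entries on $\Gamma$ are positive and within a factor $2$ of each other, $\inf_h\err_i(h)\gtrsim T^{-2}$ for large $T$, where $h$ runs over all filters of length $T$.
\end{theorem}

The hypotheses of Theorem~\ref{thm:3} imply $C_\Gamma\bx^*>0$ and $C_\Gamma\one>0$ after the signs are normalized. So that theorem follows from these two and Theorem~\ref{thm:upper}. Both lower bounds end with the same observation.

\begin{lemma}[a filter cannot be flat]\label{lem:flat}
Suppose all spikes are positive and the SNN settles at $\bx^*$, with $\bx_i^*>0$. Let $h$ be a filter of length $T\ge1$, and let $0<r\le T$. If $|h(t+r)-h(t)|\le K\,\err_i(h)$ for all $t$ and a constant $K$, then $\err_i(h)\gtrsim r/T^2$, uniformly in $h$ and $r$.
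\end{lemma}
\begin{proof}
Since $h$ vanishes outside $[0,T]$, we have $\|h\|_\infty\le(2T/r)K\,\err_i(h)$. Every window contains $O(T)$ spikes. Hence $\bx_i^*\le\err_i(h)+O(T)\|h\|_\infty\lesssim(T^2/r)\,\err_i(h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exc}}
We again write $C$ for $C_\Gamma$. Note that $C\bx\ge0$ implies $\bx\ge0$. Indeed, the negative part $\bx^-=\max\{-\bx,\mathbf 0\}$ satisfies $0\le\bx^-\cdot C\bx\le-\bx^-\cdot C\bx^-$. So $C^{-1}\ge0$ entrywise, and $\bx^*>0$.

All spikes are positive and in $\Gamma$. In the first case this is Lemma~\ref{lem:right}. In the second, a potential drops only at the neuron's own spike, to at least $1-\alpha\ge0$. So we may use~\eqref{eq:reduced}, with $\ba>0$.

Call $\bz\in\Z^k$ \emph{feasible} for $\bw\in\R^k$ if $\bw<L\bz$. Feasible vectors exist, and they satisfy $\bz\ge L^{-1}\bw$. The entrywise minimum of two feasible vectors is feasible, because the off-diagonal entries of $L$ are non-positive. So there is a least feasible vector $\cN(\bw)$. The function $\cN$ is non-decreasing, and $\cN(\bw+L\bz)=\cN(\bw)+\bz$ for $\bz\in\Z^k$.

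\begin{lemma}[least action]\label{lem:least}
For all large $t$ we have $\bN(t)=\cN(L\bth(t))$. The SNN settles, and $\cK=\{\by:\cN(L\by)=\mathbf0\}$ is a tile for the run. Moreover, $C\cK$ is a finite disjoint union of boxes $\prod_j[c_j,c_j')$ that do not depend on $\ba$.
\end{lemma}
\begin{proof}
Take $t$ so large that $\bth(t)\ge0$, and let $\bz=\cN(L\bth(t))\ge0$. Suppose $\bN\le\bz$ before a round at a time $t'\le t$. If $\bN_i=\bz_i$, then
\[
\bigl(C(\bth(t')-\bN)\bigr)_i\le\bigl(C(\bth(t)-\bz)\bigr)_i+\bigl(C(\bz-\bN)\bigr)_i<0,
\]
so neuron $i$ does not fire. Thus $\bN\le\bz$ throughout $[0,t]$, and in particular there are finitely many spikes. As $\bN(t)$ is feasible, it equals $\bz$. This also gives~\eqref{eq:tile}.

Let $\Omega=\{\by:C\by<0\}$, which lies in $\{\by\le0\}$. Then $\cK$ is $\Omega$ with the translates $\Omega-\bz$ removed, for all non-zero integer $\bz\ge0$. This description does not involve $\ba$. If $\by\in\Omega$ and $(C\by)_i<-1$, then $\by+\be_i\in\Omega$. So $\cK$ lies in the bounded set $\{-\one\le C\by<0\}$, which gives settling. A point $\by$ lies in $\Omega-\bz$ only if $\bz\le-\by$, so only finitely many of the removed translates meet this bounded set. The description by boxes follows.
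\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exc}(1)]
By Lemma~\ref{lem:least}, we may apply Lemma~\ref{lem:fourier} with the $k$ rows of $C$ as the vectors $\bl_e$. Now $W_R$ does not depend on $\bom$. Fix a small $\epsilon>0$. Let $S$ be the power of two with $S\le T<2S$, and take $R=S^2$, $H=S^{1/(k-1)-\epsilon}$, and $\beta=3/\epsilon^2$. We have $Z_\beta(R,T)\le2Z_\beta(R,S)$, and we split this last sum at $|\bp|=H$.

In a fixed cube, $\{\bom:|\bp\cdot\bom|<\delta\}$ has measure $O(\delta/|\bp|)$. By the Borel--Cantelli lemma, almost every $\bom$ satisfies $|\bp\cdot\bom|\gtrsim|\bp|^{-(k-1)-\epsilon}$ for all $\bp\ne\mathbf0$. For $|\bp|<H$ this gives $S|\bp\cdot\bom|\gtrsim S^{\epsilon^2}$. By~\eqref{eq:mass}, these terms contribute $O(1/S)$.

The integral of $S(1+S|\bp\cdot\bom|)^{-\beta}$ over the cube is $O(1/|\bp|)$. So the terms with $|\bp|\ge H$ have total integral $O((\log S)^k/H)$. As in Lemma~\ref{lem:avg}, their sum is $O((\log S)^{k+2}/H)$ for almost every $\bom$.

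Since $T/R+T^{1-\beta}=O(1/T)$, the error is $O(T^{-2-1/(k-1)+2\epsilon})$. Let $\epsilon$ tend to $0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exc}(2)]
We isolate one corner of the tile with the mixed difference
\[
\mathcal D_rf(\bw)=\sum_{\bz\in\{0,1\}^k}(-1)^{k-\|\bz\|_1}f(\bw+r\bz).
\]
By Lemma~\ref{lem:least}, $\cN_i$ is a locally finite combination of indicators of half-open boxes. Hence $\mathcal D_r\cN_i(\bw)=\nu(\bw+(0,r]^k)$ for a locally finite signed measure $\nu$ carried by their corners. The corners have the form $\mathrm{diag}(\ba)^{-1}\bc$ with $\bc\in X+C\Z^k$, where $X$ is a finite set that does not depend on $\ba$.

\emph{The origin is an atom.} Let $\bw$ be close to $\mathbf0$. Then $\one$ is feasible, because $C\one>0$, and $\cN(\bw)\ge L^{-1}\bw>-\one$. So $\cN(\bw)\in\{0,1\}^k$. By connectivity, every $\bz\in\{0,1\}^k$ other than $\mathbf0$ and $\one$ has $(C\bz)_l<0$ for some $l$, and is not feasible. So near the origin $\cN_i(\bw)$ is $0$ if $\bw<0$, and $1$ otherwise. Thus $\nu(\{\mathbf0\})=\pm1$.

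\emph{The other atoms avoid the diagonal.} Let $\delta(\bc)=\max_{j,l}|\bc_j/\ba_j-\bc_l/\ba_l|$, and let $\ba$ range over a compact cube in the positive orthant. Suppose $|\bc|$ is large and $\delta(\bc)\le\delta\le1$. Then all $|\bc_l|\gtrsim|\bc|$, and $\ba_1$ determines each other $\ba_l$ to within $O(\delta/|\bc|)$. So this event has measure $O((\delta/|\bc|)^{k-1})$. For $\delta=|\bc|^{-1/(k-1)-\epsilon}$ these measures are summable over $X+C\Z^k$. Also, for each $\bc\ne\mathbf0$, $\delta(\bc)$ vanishes only on a null set. Hence for almost every $\ba$,
\[
\delta(\bc)\gtrsim|\bc|^{-1/(k-1)-\epsilon}\qquad\text{for all non-zero }\bc\in X+C\Z^k .
\]
Let $r$ be a small constant times $T^{-1/(k-1)-\epsilon}$. Then the origin is the only atom in the tube $\{t\one+(0,r]^k:|t|\le T+2\}$.

\emph{The filter is flat.} Define $\Psi(\bw)=\alpha\int h(t)\,d_t\,\cN_i(\bw+t\one)$. It is periodic under $L\Z^k$, and $\bx_i^h(s)=\Psi(L\bth(s))$ for large $s$. We have $\Psi(\bw)=\alpha\sum_{p\in\Z}h(t_p(\bw))$, where $t_p(\bw)=\inf\{t:\cN_i(\bw+t\one)\ge p\}$. Each $t_p$ is $1$-Lipschitz for $\|\cdot\|_\infty$ by monotonicity, and the sum is locally finite. So $\Psi$ is continuous. For irrational $\bom$, Kronecker's theorem now gives $|\Psi-\bx_i^*|\le\err_i(h)$ everywhere, and hence $|\mathcal D_r\Psi|\le2^k\err_i(h)$.

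Take $t_0\in[-r,T]$ and $\bw=-(t_0+r)\one$. For $t\in[-1,T+1]$, the function $t\mapsto\mathcal D_r\cN_i(\bw+t\one)$ is $\nu(\{\mathbf0\})$ times the indicator of $[t_0,t_0+r)$. Therefore
\[
\alpha|h(t_0+r)-h(t_0)|=|\mathcal D_r\Psi(\bw)|\le2^k\err_i(h).
\]
For other $t_0$ the left side is zero. Lemma~\ref{lem:flat} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inh}}
We find pairs of late windows in which the spikes of neuron $i$ are nearly the same, except that one race goes the other way.

\begin{proof}[Proof of Theorem~\ref{thm:inh}]
The hypotheses give $\ba>0$. Discarding a null set, assume that $\bom$ is irrational, and that an equality $(C\bz)_i/\ba_i=(C\bz')_j/\ba_j$ with $\bz,\bz'\in\Z^k$ holds only when both sides vanish.

By Lemma~\ref{lem:box}, eventually $\by\in[-1-\frac1{40},\frac1{40}]^k$. Let $B_0=(-1+\frac1{40},-\frac1{40})^k$. At late times, $\bth(t)\in B_0+\Z^k$ therefore implies $\by(t)\in B_0$. Note also that $C\by<0$ on $B_0$.

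\emph{Choosing a race.} Pick $\by^0$ with $(C\by^0)_i=(C\by^0)_j=0$ and $\by^0_l\in(-0.55,-0.45)$ for $l\ne i,j$. Then $|\by_i^0|,|\by_j^0|\le0.011$. Put $\bw^0=L\by^0$, so that $\bw_i^0=\bw_j^0=0$. The other coordinates of $\bw^0$ range over an open set. So we can choose $\by^0$ such that the numbers
\[
\tau_{l,\bz}(\bw)=(C\bz)_l/\ba_l-\bw_l,\qquad l\in[k],\ \bz\in\Z^k,
\]
have no ties between different neurons at $\bw=\bw^0$, except for ties $\tau_{i,\bz}=\tau_{j,\bz'}=0$.

Let $s_0=1/(10\min_l\bom_l)$, so that the entries of $s_0\bom$ lie in $[0.1,0.2]$. Both $\by^0-s_0\bom$ and $\by^0+s_0\bom-\be_i-\be_j$ lie in $B_0$. Let $r=C_{ij}/\ba_i$. Given $T$, choose $s_1>T+r+s_0$ with $\by^0-s_1\bom\in B_0+\Z^k$.

By Kronecker's theorem, there are two sequences of times $t^+,t^-\to\infty$ at which the phase is represented by $L^{-1}\bw$ with $\bw\to\bw^0$, where $\bw_i>\bw_j$ along $t^+$ and $\bw_i<\bw_j$ along $t^-$. We measure time from $t^\pm$. Far enough along either sequence, the states at times $-s_1$, $-s_0$, and $s_0$ lie in $B_0$, and their limits are the same for both sequences.

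\emph{During the race.} Comparing the states at $-s_0$ and $s_0$ shows that in between, neurons $i$ and $j$ fire once each and no other neuron fires. If $\bw_i>\bw_j$, then neuron $i$ fires first, at time $-\bw_i\to0$. If $\bw_i<\bw_j$, then neuron $j$ fires first and lowers $(C\by)_i$ by $C_{ij}$, so neuron $i$ fires at time $r-\bw_i\to r$.

\emph{Outside the race.} On $[-s_1,s_1]$ the state has the form $L^{-1}\bw+t\bom-\bz$, with $\bz$ in a fixed finite set. By~\eqref{eq:decide}, the sign of $(C\by)_l$ is the sign of $t-\tau_{l,\bz}(\bw)$. So the pattern that follows a given starting vector $\bz$ is determined by the order of the numbers $\tau_{l,\bz}(\bw)$. For $\bw$ near $\bw^0$ this order is constant, apart from the exceptional ties, which affect only avalanches near time $0$. Hence the spike times in $[-s_1,-s_0]$ and in $[s_0,s_1)$ have the same limits along both sequences.

It follows that, for each $t_0\in[-r,T]$,
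\[
\bx_i^h(t^--t_0)-\bx_i^h(t^+-t_0)\longrightarrow\alpha\bigl(h(t_0+r)-h(t_0)\bigr).
\]
Thus $\alpha|h(t_0+r)-h(t_0)|\le2\,\err_i(h)$ for all $t_0$. Since $r$ does not depend on $T$, Lemma~\ref{lem:flat} finishes the proof.
\end{proof}

\appendix
\section{Missing proof of Lemma~\ref{lem:settle}}\label{sec:missing}
The estimate for a single round below is the one used in the ideal coupling of~\cite{CCL19}.

\begin{proof}[Proof of Lemma~\ref{lem:settle}]
Let $\bv^*$ be the maximizer. It is a vertex of $\mathcal P$, so it lies on exactly $m$ walls, and their normals are linearly independent. Let $\Gamma$ be the set of their neurons. By complementary slackness every $\ell_1$ minimizer is supported in $\Gamma$, so the minimizer $\bx^*$ is unique.

There is $\sigma>0$, uniform over $\bb\in\mathcal U'$, such that $\bb^\top(\bv^*-\bv)\ge\sigma|\bv-\bv^*|$ for every vertex $\bv$ of $\mathcal P$. By convexity this holds on all of $\mathcal P$. Assume $\tau=\alpha n<1$. Put $\bp=(1-\tau)\bv^*$ and $\bv=t\bb-\alpha A\bN$, so that $\bu=A^\top\bv$.

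Each firing neuron has $\bs_iA_i^\top(\bv-\bp)\ge\tau$. So a round with $r\le n$ spikes changes $|\bv-\bp|^2$ by at most $-2\alpha\tau r+\alpha^2r^2\le-\alpha\tau r$. Between avalanches $\bv\in\mathcal P$, and
\[
\frac d{dt}|\bv-\bp|^2=2\bb^\top(\bv-\bp)\le-2\sigma|\bv-\bp|+\sigma r_0,\qquad r_0=2\tau\bigl(|\bv^*|+\bb^\top\bv^*/\sigma\bigr).
\]
Hence there are finitely many spikes in bounded time, and eventually $|\bv-\bp|\le r_0$ at all stages. This ball shrinks to $\bv^*$ as $\alpha\to0$, uniformly over $\mathcal U'$. So for small $\alpha$ the neurons outside $\Gamma$ fire only finitely often. Then $A_\Gamma(t\bx^*-\alpha\bN)_\Gamma$ is bounded, and so is $t\bx^*-\alpha\bN$.
\end{proof}

\end{document}
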